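\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newcommand{\Sol}[1]{S_{\textup{#1}}}

\begin{document}

\title{A Short Proof of Strong Minimality and Pareto Optimality in the Roman Domination Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Roman domination game of Chen, Tang, Zhang and Chen is played by the vertices of a graph, with parameters $0<\frac23\lambda_2<\lambda_1<\frac34\lambda_2$. Their main theorem states that every pure Nash equilibrium (NE) is a strong minimal Roman dominating function and is Pareto-optimal, and that every minimum Roman dominating function is an NE. We give a short, self-contained proof for all graphs and all these parameters. First, we identify the NEs with the local maxima of the differential of the graph. Both statements on Roman dominating functions follow at once, and Pareto optimality comes from one chain of inequalities. Second, we show that the asynchronous and synchronous algorithms for the game reach an NE within $20n$ rounds on $n$ vertices. Finally, we show that the enhanced algorithm, as printed in the arXiv version, does not converge on $K_{4,4,4}$. If it carries out only those contracts that benefit the coalition, it too converges within $20n$ rounds.
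\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{oman} domination takes its name from a rule for stationing the legions of the Roman Empire \cite{Stewart}. Each region receives zero, one or two legions, and an empty region must border a region with two. On a graph, such an assignment is a {\em Roman dominating function} (RDF), and one looks for an RDF that uses few legions.

In \cite{Cockayne}, the basic properties of minimum RDFs are established, including conditions on the private neighbors of the vertices of value 2. In \cite{Mashburn}, the {\em differential} $\partial(B)$ of a vertex set $B$ is studied: it is the number of vertices outside $B$ with a neighbor in $B$, minus $|B|$. In \cite{Bermudo}, the minimum weight of an RDF on $n$ vertices is shown to be $n-\max_B\partial(B)$. In \cite{AbuKhzam}, minimal RDFs are characterized through private neighbors and are shown to be determined by their vertices of value 2.

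In a multi-agent system, one may let each vertex choose its own value and design utilities whose {\em Nash equilibria} (NEs) are good solutions. This is done for multi-domination in \cite{Yen} and for secure domination in \cite{Secure}. In \cite{CTZC}, Chen, Tang, Zhang and Chen introduce the {\em Roman domination game} (RDG). Their main theorem \cite[Corollary~3 and Theorem~6]{CTZC} says that every NE is Pareto-optimal and that
\begin{equation}\label{eq:chain}
\Sol{G-RDF}\subseteq\Sol{NE}\subseteq\Sol{S-RDF}\subseteq\Sol{M-RDF}\subseteq\Sol{RDF}.
\end{equation}
The five sets consist of the minimum RDFs, the NEs, the strong minimal RDFs, the minimal RDFs and all RDFs.

The only earlier proof known to us is the original one. It uses five lemmas, compares the NEs with each class of RDFs in a separate theorem, and obtains Pareto optimality from four claims on the possible changes of value. Our proof determines the NEs exactly and reads the theorem off from the answer. All numbered references to \cite{CTZC}, and all our comments on it, concern the arXiv version; we have not examined the journal version.

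The contributions are the following.
\begin{itemize}
\item We show that the NEs correspond to the sets $B$ whose differential cannot be raised by adding or deleting one vertex (Theorem~\ref{thm:char}). This yields the main theorem of \cite{CTZC} (Theorems~\ref{thm:chain} and~\ref{thm:pareto}). The whole proof is in Sections~\ref{sec:ne} and~\ref{sec:pareto}.
\item We show that at most $20n$ improving moves can be made in succession, and that an NE reached by such moves from an RDF is no heavier than that RDF (Theorem~\ref{thm:pot}). The second statement takes an appendix of six lemmas in \cite{CTZC} and a few lines here.
\item In \cite{CTZC}, a class of {\em enhanced} NEs is inserted in \eqref{eq:chain} by means of an algorithm with contracts. As printed, that algorithm need not converge (Observation~\ref{obs:K444}), so this addition needs a correction. When only valid contracts are carried out, we prove the longer chain, with $20n$ rounds in place of the stated $O(n^2)$ (Theorem~\ref{thm:egsa}).
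\end{itemize}

Describing an RDF by its vertices of value 2 and their private neighbors is an idea from \cite{Cockayne,Bermudo,AbuKhzam}. From \cite{CTZC} we take the elementary utility computations behind Lemma~\ref{lem:thr}, the potential function, and the first and last steps of the Pareto argument. Everything we use is proved below.

Section~\ref{sec:model} recalls the game. Section~\ref{sec:theory} analyzes its equilibria, Section~\ref{sec:alg} treats the algorithms, and Section~\ref{sec:concl} concludes.

\section{Modelling Roman Domination as a Game}\label{sec:model}

\subsection{Preliminaries}

Let $G$ be a finite simple graph on $V=\{v_1,\dots,v_n\}$; isolated vertices are allowed. Write $N_i$ for the set of neighbors of $v_i$, and $\bar N_i=N_i\cup\{v_i\}$. A {\em profile} is a vector $C=(c_1,\dots,c_n)\in\{0,1,2\}^n$, and its {\em weight} is $w(C)=\sum_ic_i$. The vertex $v_i$ is {\em white}, {\em gray} or {\em black} according as $c_i$ is $0$, $1$ or $2$. It is {\em free} if $\bar N_i$ contains no black vertex. Put $m_i(C)=1$ if $v_i$ is free, and $m_i(C)=0$ otherwise.

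\begin{definition}[Types of RDF \cite{CTZC}]\label{def:rdf}
{\rm A profile with no free white vertex is an RDF. An RDF is
\begin{itemize}
\item {\em global minimum} (a G-RDF) if no RDF has smaller weight;
\item {\em minimal} (an M-RDF) if lowering a single value by one never gives an RDF;
\item {\em strong minimal} (an S-RDF) if it is minimal, and making one vertex black and all its gray neighbors white never gives an RDF of smaller weight.
\end{itemize}}
\end{definition}

\subsection{Roman Domination Game}

In the RDG, the player $v_i$ chooses $c_i$. Its utility is $u_i=-k_i$, where the {\em cost} $k_i$ is given by
\begin{align*}
k_i(C)&=\lambda_1c_i^2+\lambda_2d_i(C),\\
d_i(C)&=\sum_{v_j\in\bar N_i}(2-c_j)m_j(C).
\end{align*}
Throughout, as in \cite{CTZC}, $0<\frac23\lambda_2<\lambda_1<\frac34\lambda_2$. We use this assumption in the form
\begin{equation}\label{eq:lambda}
\lambda_1+2\lambda_2<4\lambda_1<3\lambda_2.
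\end{equation}

\begin{definition}[Nash equilibrium]
{\rm An {\em improving move} is a change of a single value $c_i$ that strictly lowers $k_i$. An NE is a profile that admits no improving move.}
\end{definition}

\begin{definition}[Pareto optimality]
{\rm A profile $C$ is {\em Pareto-optimal} if every profile $C'$ with $k_i(C')\le k_i(C)$ for all $i$ has $k_i(C')=k_i(C)$ for all $i$.}
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Nash Equilibrium}\label{sec:ne}

We begin with the preferences of a single player.

\begin{lemma}\label{lem:thr}
A black player pays $4\lambda_1$. If $v_i$ is not black in $C$ and the other values are held fixed, then for $v_i$:
\begin{itemize}
\item[(a)] gray costs less than white if $v_i$ is free, and more otherwise;
\item[(b)] $c_i$ costs less than black if $d_i(C)\le2$, and more otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
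A black player has no free vertex in its closed neighborhood, so it pays $4\lambda_1$. Passing from white to gray changes no $m_j$, so it adds $\lambda_1-\lambda_2m_i(C)$ to the cost. This gives (a). Since $\lambda_2d_i(C)\le k_i(C)\le\lambda_1+\lambda_2d_i(C)$, (b) follows from \eqref{eq:lambda}.
\end{proof}

For $B\subseteq V$, let $C_B$ be the profile with black set $B$ in which the free vertices are gray and the remaining vertices are white. This is an RDF, and every RDF with black set $B$ is at least $C_B$ in each coordinate. Its weight is
\[
\varphi(B)=2|B|+|\{v_j:\bar N_j\cap B=\emptyset\}|=n-\partial(B).
\]
The {\em private neighborhood} of $v_i$ is
\[
P_i(B)=\{v_j\in\bar N_i:\bar N_j\cap B\subseteq\{v_i\}\},
\]
and $p_i(B)$ denotes its size. It does not depend on whether $v_i\in B$. It consists of the vertices of $\bar N_i$ that are free when $v_i$ is not black. Hence
\begin{equation}\label{eq:flip}
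\varphi(B\cup\{v_i\})-\varphi(B\setminus\{v_i\})=2-p_i(B),
\end{equation}
and, for any profile $C$ with black set $B$ and any $v_i\notin B$,
\begin{equation}\label{eq:d}
d_i(C)=\sum_{v_j\in P_i(B)}(2-c_j),
\end{equation}
where each term is 1 or 2.

Call $B$ a {\em local minimum} if adding or deleting one vertex never lowers $\varphi$. By \eqref{eq:flip}, this means that
\begin{equation}\label{eq:loc}
p_i(B)\le2\ \text{ for }v_i\notin B,\qquad p_i(B)\ge2\ \text{ for }v_i\in B.
\end{equation}

\begin{theorem}\label{thm:char}
The NEs of the RDG are exactly the profiles $C_B$ for which $B$ is a local minimum.
\end{theorem}
\begin{proof}
Let $C$ have black set $B$. By Lemma~\ref{lem:thr}(a), there is no improving move between white and gray if and only if $C=C_B$. Assume that $C=C_B$, and apply Lemma~\ref{lem:thr}(b) and \eqref{eq:d} to the other moves.

If $v_i\notin B$, all vertices of $P_i(B)$ are gray, so $d_i(C)=p_i(B)$. Thus turning black is improving exactly when $p_i(B)\ge3$.

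If $v_i\in B$, all vertices of $P_i(B)\setminus\{v_i\}$ are white. After $v_i$ turns white or gray, $d_i$ is therefore $2p_i(B)$ or $2p_i(B)-1$. Thus either move is improving exactly when $p_i(B)\le1$.

So $C_B$ is an NE if and only if \eqref{eq:loc} holds.
\end{proof}

\begin{theorem}\label{thm:chain}
The inclusions \eqref{eq:chain} hold in every RDG.
\end{theorem}
\begin{proof}
A G-RDF is of the form $C_B$ with $B$ a global minimum of $\varphi$, so it is an NE by Theorem~\ref{thm:char}.

Now let $C_B$ be an NE. If an RDF $C'$ has a black set $B'$ that differs from $B$ in at most one vertex, then
\[
w(C')\ge\varphi(B')\ge\varphi(B)=w(C_B).
\]
Both modifications in Definition~\ref{def:rdf} change the black set in at most one vertex, so $C_B$ is an S-RDF. The last two inclusions hold by definition.
\end{proof}

\subsection{Potential Game}\label{sec:pot}

An {\em exact potential} \cite{Monderer} is a function on profiles that changes by the same amount as $u_i$ whenever $v_i$ alone changes its value. Put
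\[
Q(C)=\sum_{j=1}^nc_j^2,\qquad D(C)=\sum_{j=1}^n(2-c_j)m_j(C).
\]
A change of $c_i$ affects only the terms of $D$ with $v_j\in\bar N_i$. Writing $\Delta$ for the resulting increments, we get
\begin{equation}\label{eq:pot}
\Delta k_i=\lambda_1\Delta Q+\lambda_2\Delta D.
\end{equation}
So $-\lambda_1Q-\lambda_2D$ is an exact potential, as found in \cite{CTZC}.

To count moves, we use the integer $\Pi=5Q+7D$, whatever the parameters are. A black vertex contributes 20 to $\Pi$. A free vertex contributes 14 if white and 12 if gray. Any other vertex contributes 0 if white and 5 if gray. Thus $0\le\Pi\le20n$. Below, the value of $\varphi$ at a profile means its value at the black set.

\begin{theorem}\label{thm:pot}
An improving move lowers $\Pi$ and does not raise $\varphi$. Consequently, a sequence of improving moves has length at most $20n$. If it leads from an RDF $C$ to an NE $C'$, then $w(C')\le w(C)$.
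\end{theorem}
\begin{proof}
Since $|\Delta Q|\in\{1,3,4\}$, the zero of $t\mapsto t\Delta Q+\Delta D$ is an integer multiple of $\frac13$ or $\frac14$. So this function has constant sign on $(\frac23,\frac34)$. It is negative at $\lambda_1/\lambda_2$ by \eqref{eq:pot}, hence also at $\frac57$. Thus $\Delta\Pi\le-1$.

By Lemma~\ref{lem:thr}(b) and \eqref{eq:d}, a player that gains by turning black has $2p_i\ge d_i\ge3$ before the move. One that gains by leaving black has $p_i\le d_i\le2$ after the move. In both cases $\Delta\varphi\le0$ by \eqref{eq:flip}, and other moves keep the black set. If $B$ and $B'$ are the black sets of $C$ and $C'$, Theorem~\ref{thm:char} now gives $w(C')=\varphi(B')\le\varphi(B)\le w(C)$.
\end{proof}

\subsection{Pareto Optimality}\label{sec:pareto}

The remaining half of the main theorem also follows from Theorem~\ref{thm:char}, without the potential.

\begin{theorem}\label{thm:pareto}
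In the RDG, all NEs are Pareto-optimal.
\end{theorem}
\begin{proof}
Let $C=C_B$ be an NE. Let $C'$ have black set $B'$ and satisfy $k_i(C')\le k_i(C)$ for all $i$. By Lemma~\ref{lem:thr}(b), the players outside $B$ pay less than $4\lambda_1$ in the NE $C$. Hence $B'\subseteq B$, and every vertex that is free in $C$ is free in $C'$. For $v_i\notin B$,
\begin{align*}
k_i(C')&\ge\lambda_1m_i(C')+\lambda_2p_i(B')\\
&\ge\lambda_1m_i(C)+\lambda_2p_i(B)=k_i(C).
\end{align*}
The first inequality holds because each free vertex of $\bar N_i$ costs $v_i$ at least $\lambda_2$, while a free $v_i$ pays a further $\lambda_1$ if gray and a further $\lambda_2>\lambda_1$ if white. By assumption, equality holds throughout. So every $v_i\notin B$ has $k_i(C')=k_i(C)$ and $m_i(C')=m_i(C)$.

Suppose that $v_j\in B\setminus B'$. By \eqref{eq:loc}, $P_j(B)$ contains a vertex $v_i\ne v_j$. Then $\bar N_i\cap B=\{v_j\}$, so $v_i\notin B$, $m_i(C)=0$ and $m_i(C')=1$, a contradiction. Hence $B'=B$, and the players in $B$ pay $4\lambda_1$ in both profiles.
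\end{proof}

\section{Algorithm Analysis}\label{sec:alg}

We now apply Theorem~\ref{thm:pot} to the three algorithms of \cite{CTZC}. As there, a round is one pass of the outer loop.

\subsection{Asynchronous and Synchronous Algorithms}

Call a player {\em unhappy} if it has an improving move. In a round of the {\em game-based asynchronous algorithm} (GAA), the players are visited in order, and each one that is unhappy when visited takes a best response, that is, a value of least cost. In a round of the {\em game-based synchronous algorithm} (GSA), best responses are taken simultaneously by those unhappy players that have no unhappy player of smaller index within distance two.

\begin{theorem}\label{thm:gsa}
From any profile, GAA and GSA reach an NE within $20n$ rounds. If the initial profile is an RDF, the NE has no larger weight.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:pot}, it suffices to show that a round not starting at an NE amounts to a nonempty sequence of improving moves. For GAA this is clear. In GSA, the unhappy player of smallest index moves, and any two movers are at distance at least three. Since $k_i$ depends only on the values within distance two of $v_i$, the moves remain improving when made one at a time.
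\end{proof}

The bound in \cite[Theorems~5 and~7]{CTZC} is $(4\lambda_1+2\lambda_2)n/\min\{\alpha,\beta\}$, where $\alpha=3\lambda_1-2\lambda_2$ and $\beta=3\lambda_2-4\lambda_1$. As $4\lambda_1+2\lambda_2=20\alpha+14\beta$, it is at least $34n$, so it follows from ours.

\subsection{Enhanced Synchronous Algorithm}

Let $v_i$ be white in an NE, and let $X$ be the set of its gray neighbors. Let $Y$ be the set of its black neighbors $v_j$ such that every white vertex whose only black neighbor is $v_j$ lies in $N_i$. If $|X|+2|Y|\ge3$, then $v_i$ proposes a {\em private contract}: $v_i$ turns black and $X\cup Y$ turns white. The contract is {\em valid} if it strictly lowers the total cost of the coalition $\{v_i\}\cup X\cup Y$. These notions are from \cite{CTZC}.

The {\em enhanced} GSA (EGSA) runs GSA and, at an NE, spends one round on carrying out a proposed contract, if there is one. Its pseudocode does not test validity, because \cite[Lemmas~9 and~10]{CTZC} assert that a proposed contract is always valid and yields an RDF. However, a white vertex can lose two black neighbors at once.

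\begin{observation}\label{obs:K444}
On the complete tripartite graph $K_{4,4,4}$, every NE admits a proposed contract that is not valid and does not yield an RDF. In particular, EGSA without a validity test never comes to rest on this graph.
\end{observation}
\begin{proof}
We have $\varphi(\emptyset)=12$. A nonempty set $B$ has $\varphi(B)=|B|+4$ if it lies in one part, and $\varphi(B)=2|B|$ otherwise. So the local minima are the pairs of vertices from different parts. Take such a pair $B$ and a vertex $v_i$ in the third part. The white vertices with only one black neighbor lie in the first two parts, hence in $N_i$. Thus $Y=B$, and $v_i$ proposes a contract. It leaves the other three vertices of the third part white and free, and raises the cost of the coalition from $8\lambda_1$ to $4\lambda_1+12\lambda_2$.
\end{proof}

From now on, {\em EGSA carries out only valid contracts}. An {\em enhanced NE} (ENE) is a profile at which it stops, that is, an NE at which no proposed contract is valid.

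\begin{lemma}\label{lem:contract}
A valid contract proposed at an NE strictly lowers both $\varphi$ and $\Pi$.
\end{lemma}
\begin{proof}
Let the contract of $v_i$ lead from $C$ to $C'$. Put $x=|X|$ and $y=|Y|$, and let $s$ be the number of free white vertices in $C'$. By Theorem~\ref{thm:char} and \eqref{eq:loc}, $x=p_i\le2$, so $y\ge1$.

A vertex counted by $s$ lies outside $\bar N_i$. It was therefore white in the RDF $C$, and all its black neighbors in $C$ belong to $Y$. By the definition of $Y$, there are at least two of them. Hence the coalition pays at least $4\lambda_1+4\lambda_2s$ in $C'$. In the NE $C$, the player $v_i$ pays $\lambda_2x$, and nobody pays more than $4\lambda_1$. Validity, $y\ge1$ and \eqref{eq:lambda} give
\[
4\lambda_2s<\lambda_2x+4\lambda_1(x+y-1)\le4\lambda_2(x+y-1),
\]
so $s\le x+y-2$. The gray vertices outside $X$ stay free. Therefore
\begin{align*}
\Delta\varphi&=2-2y-x+s\le-y<0,\\
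\Delta\Pi&=20-20y-12x+14s\le2x-6y-8<0.\qedhere
\end{align*}
\end{proof}

The validity test rejects no contract that yields an RDF. Indeed, if $s=0$, each member of $X$ saves at least $\lambda_1+\lambda_2$, each member of $Y$ saves $4\lambda_1$, and $v_i$ loses at most $4\lambda_1$. The total saving is then at least $2\lambda_1(x+2y-2)>0$, much as computed in \cite[Lemma~9]{CTZC}.

\begin{theorem}\label{thm:egsa}
From any profile, EGSA restricted to valid contracts reaches an ENE within $20n$ rounds. If it carries out $r$ contracts, its output is lighter by at least $r$ than the output of GSA from the same profile. Moreover,
\[
\Sol{G-RDF}\subseteq\Sol{ENE}\subseteq\Sol{NE}.
\]
\end{theorem}
\begin{proof}
Until an ENE is reached, each round is a nonempty sequence of improving moves or a valid contract. By Theorem~\ref{thm:pot} and Lemma~\ref{lem:contract}, each such round lowers $\Pi$, which gives the bound. No round raises $\varphi$, and each contract lowers it. The first NE of the run is the output of GSA, and at an NE the weight equals $\varphi$. This proves the second statement. Finally, a G-RDF is an NE that minimizes $\varphi$, so by Lemma~\ref{lem:contract} it admits no valid contract.
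\end{proof}

\section{Conclusion}\label{sec:concl}

The NEs of the Roman domination game correspond to the local maxima of the differential. This description gives short proofs of their strong minimality and Pareto optimality. Together with an integer potential, it also gives a bound of $20n$ rounds for GAA, for GSA, and for EGSA restricted to valid contracts. It would be interesting to know whether the equilibria of games for other variants of domination have equally simple descriptions.

\begin{thebibliography}{9}

\bibitem{Stewart}
I.~Stewart, ``Defend the Roman Empire!'' {\em Sci. Amer.}, vol.~281, no.~6, 1999.

\bibitem{Cockayne}
E.~J. Cockayne, P.~A. Dreyer, Jr., S.~M. Hedetniemi, and S.~T. Hedetniemi, ``Roman domination in graphs,'' {\em Discrete Math.}, vol.~278, pp.~11--22, 2004.

\bibitem{Mashburn}
J.~L. Mashburn, T.~W. Haynes, S.~M. Hedetniemi, S.~T. Hedetniemi, and P.~J. Slater, ``Differentials in graphs,'' {\em Util. Math.}, vol.~69, pp.~43--54, 2006.

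\bibitem{Bermudo}
S.~Bermudo, H.~Fernau, and J.~M. Sigarreta, ``The differential and the Roman domination number of a graph,'' {\em Appl. Anal. Discrete Math.}, vol.~8, no.~1, pp.~155--171, 2014.

\bibitem{AbuKhzam}
F.~N. Abu-Khzam, H.~Fernau, and K.~Mann, ``Minimal Roman dominating functions: Extensions and enumeration,'' arXiv:2204.04765, 2022.

\bibitem{Yen}
L.-H. Yen and Z.-L. Chen, ``Game-theoretic approach to self-stabilizing distributed formation of minimal multi-dominating sets,'' {\em IEEE Trans. Parallel Distrib. Syst.}, vol.~25, no.~12, pp.~3201--3210, 2014.

\bibitem{Secure}
X.~Chen, C.~Tang, and Z.~Zhang, ``A game theoretic approach for a minimal secure dominating set,'' {\em IEEE/CAA J. Autom. Sinica}, vol.~10, no.~12, pp.~2258--2268, 2023.

\bibitem{CTZC}
X.~Chen, C.~Tang, Z.~Zhang, and G.~Chen, ``A game-theoretic approach to solving the Roman domination problem,'' arXiv:2302.02313, 2023.

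\bibitem{Monderer}
D.~Monderer and L.~S. Shapley, ``Potential games,'' {\em Games Econ. Behav.}, vol.~14, no.~1, pp.~124--143, 1996.

\end{thebibliography}

\end{document}
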